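# Every Target Incentive Is a Riemann Sum for the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target incentive pays an agent according to two forecasts of his own report, an initial one and an improved one. Schoenebeck and Yu showed that paying the logarithm of their ratio makes him truthful under every prior. This fact drives both their Target Differential Peer Prediction mechanism and the Bayesian Truth Serum. We ask which other payments have this property and find **all** of them, with no locality, smoothness or measurability assumption.

Sort the possible answers by the ratio of the two forecasts. Up to scale and shift, the truthful payments are exactly the **Riemann sums** for $\int dx/x$ on the partition formed by these ratios. Hence the logarithm is the only solution if and only if the signal space is **connected**, and a nontrivial **bounded** solution exists if and only if it is finite. We find the smallest possible range of payments and obtain a bounded, strongly truthful target mechanism. We also determine which scoring rules can replace the logarithmic one.

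Finally, for a signal in an interval, we characterize the truthful payments that depend on the entire price history of a **prediction market**. Up to a term that ignores the report, each is the total profit of the traders in a logarithmic market with adaptively chosen liquidity.

**Keywords:** Peer prediction · Target incentives · Scoring rules · Prediction markets

## 1 Introduction

Peer prediction pays people for answers that nobody can check. Usually an answer is treated as evidence about someone else's answer and is scored by how well it predicts. A *target incentive* runs in the other direction: the respondent is scored by how well he is predicted.

Suppose a restaurant guide wants Bob's opinion of a new bistro. A critic, Alice, forecasts his rating with a distribution $Q$. She then reads a review by another diner, Chloe, and revises her forecast to $Q^+$. Bob sees neither forecast and reports a rating $t$. Schoenebeck and Yu [19] proved that paying him

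$$\log Q^+(t)-\log Q(t)$$

makes honesty optimal, however the tastes of the three are related. They trace this to special properties of the logarithm.

The payments that make a *forecaster* honest have been classified since Savage [18]. We ask the mirror question:

> Which payments make the *subject* of a forecast honest?

Several design goals depend on the answer.

**Truthful for Every Prior** The payment should need no knowledge of how the signals are related. This is the only incentive requirement we impose.

**Bounded** The logarithm exposes either Bob or the guide to arbitrarily large losses. We would like to know when this is avoidable.

**One Forecast** Alice's task is lighter if she gives only one of the two forecasts, chosen at random.

**Many Forecasts** A prediction market produces a whole sequence of forecasts. The person who resolves the market is then a target, and his payment may use the entire sequence.

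### 1.1 Related Work

| | Shows the logarithm works | Shows when it is forced | Finds all truthful payments |
|---|---|---|---|
| Prelec [15] | ✓ | | |
| Schoenebeck and Yu [19] | ✓ | | |
| Cvitanić et al. [4, 5] | ✓ | under further axioms | |
| This paper | ✓ | from truthfulness alone | ✓ |

**Target Incentives** The information score of the Bayesian Truth Serum (BTS) [15] rewards answers that are more common than predicted. Kong and Schoenebeck [12] explained it through mutual information, and Radanovic and Faltings [17] used a related score for sensors. Schoenebeck and Yu [19] isolated the roles of expert, source and target, and proved that the score works for three heterogeneous agents. All of these works use the logarithm. *Source* incentives [13, 22], which pay Chloe for improving the forecast, work with any strictly proper scoring rule.

**Uniqueness of the Logarithm** The closest results are by Cvitanić, Prelec, Radas and Šikić. In [4] they single out BTS by seven axioms, one of which is additivity. In [5] they assume that equilibrium payoffs are determined by the respondents' posterior probabilities of the true state. They deduce a ranking of the respondents and, under further regularity conditions, a logarithmic form. They restrict the payoffs, whereas we restrict only what the mechanism observes, so neither model contains the other. In ours, the analogous dependence and ranking are conclusions, and uniqueness fails on every finite signal space.

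For forecasters, the logarithm is the only local proper rule on three or more outcomes [3, 20]. Jiao et al. [10] show that data processing singles out the Kullback–Leibler divergence among Bregman divergences on three or more symbols, but not on two. Our Theorem 3 finds the same threshold for a different property.

**Binary Questions and Finite Panels** Linear and quadratic payments are known to elicit binary signals [2, 6, 21]. Limits on mechanisms with finitely many peers are studied in [7, 16]. Our characterization gives one explanation for the difference between two answers and three.

### 1.2 Our Contributions

- We characterize all target payments that are truthful for every prior, provided the source has at least three possible signals (Theorem 1). In particular, rewarding the "surprisingly common" answer is the only option.
- We show that the logarithm is unique exactly on connected signal spaces. With $n$ signals, the least possible range of payments is $n-1$ times the strength of the incentive (Theorem 2).
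- We determine the payments that use one forecast at a time. With three or more signals only the logarithm works. With two, the quadratic score works and the spherical score does not (Theorem 3).
- We give a strongly truthful target mechanism with all payments in $[-2,2]$ (Theorem 4).
- We characterize the payments that keep the resolver of a real-valued prediction market honest (Theorem 5).

These results concern the payment for the target role. They do not classify mechanisms in which a failing target incentive is offset by payments for another role.

### 1.3 Summary of Our Techniques

**Two Opposite Lies** Bayes' rule requires only that the improved forecasts average to the initial one [1, 11]. Under all such experiments, neither of two signals may gain by posing as the other. These two constraints squeeze an arbitrary payment into being differentiable at $Q^+=Q$, and they determine its derivative up to scale. What remains is a pointwise two-sided inequality. Passing from that inequality to an integral is the familiar payoff equivalence argument of auction theory [14].

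**Quadratic Slack** In a market, a bad incentive at a late step can hide behind a good incentive at an early step. However, the early steps deter a lie of size $\delta$ only by $O(\delta^2)$. We use the Hahn–Banach theorem to show that this much slack admits no new payments.

## 2 Preliminaries

### 2.1 Experts, Sources and Targets

We use the model of [19]. Alice, Bob and Chloe are risk neutral and hold signals $(A,B,C)\in\mathcal A\times\mathcal B\times\mathcal C$. The signals are drawn from a common prior $P$ that the mechanism does not know. Alice is the *expert*, Bob the *target* and Chloe the *source*. Under truthful play, Alice's forecasts are $Q=P_{B|A}(\cdot\mid a)$ and $Q^+=P_{B|A,C}(\cdot\mid a,c)$.

Each signal space has at least two points, and $\mathcal A$ and $\mathcal C$ are finite. The space $\mathcal B$ is a compact metric space with a finite reference measure of full support. A *forecast* is a strictly positive Lipschitz probability density on $\mathcal B$. For finite $\mathcal B$ we use counting measure, so a forecast is any distribution with full support.

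A prior on finite spaces is *second order stochastic relevant* [19, 22] if the following holds for every ordering $(X,Y,Z)$ of the three signals: for all $y\ne y'$, some $x$ has $P_{Z|X,Y}(\cdot\mid x,y)\neq P_{Z|X,Y}(\cdot\mid x,y')$.

A mechanism is *strongly truthful* if truth-telling is a strict Bayesian Nash equilibrium whose total expected payment exceeds that of every equilibrium in which Bob or Chloe does not report by a permutation of the signals.

### 2.2 Target Rules

A *target rule* is any real function $U(t,s,Q,Q^+)$ of the target's report $t$, the source's report $s$ and two forecasts. We write $U(t)$ when the other arguments are fixed. The *surprise ratio* is

$$r(t):=Q^+(t)/Q(t).$$

**Definition 1.** *A **splitting** of $Q$ is a family $(\mu_s,r_s)_{s\in\mathcal C}$ in which $\mu$ is a probability vector, each $Qr_s$ is a forecast, and $\sum_s\mu_sr_s\equiv1$.*

A splitting describes the law of $(B,C)$ given Alice's signal. The joint density is $\mu_sr_s(t)Q(t)$. Thus Bob with signal $t$ assigns probability $\mu_sr_s(t)$ to $C=s$, and his expected loss from reporting $t'$ is

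$$\mathcal L(t,t'):=\sum_s\mu_sr_s(t)\big[U(t,s,Q,Qr_s)-U(t',s,Q,Qr_s)\big].\tag{1}$$

**Definition 2.** *A rule is **target-proper at $Q$** if $\mathcal L(t,t')\ge0$ for all splittings of $Q$ and all $t,t'$. It is **target-proper** if this holds at every $Q$.*

Definition 2 includes degenerate priors. On finite spaces this costs nothing.

**Proposition 1.** *Let $\mathcal B$ be finite and $|\mathcal C|\ge3$. A rule is target-proper if and only if, under every second order stochastic relevant prior with full support, honesty is a best response for the target when the others are truthful.*

The proof is in Appendix A.

## 3 Riemann Sums and Logarithms: All Truthful Target Incentives

### 3.1 The Characterization

**Theorem 1.** *Let $|\mathcal C|\ge3$ and fix a forecast $Q$. The following are equivalent.*

1. *$U$ is target-proper at $Q$.*
2. *There is a number $\kappa=\kappa(Q)\ge0$ such that, for all $s,Q^+,t,t'$,*
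$$\kappa\,\frac{r(t)-r(t')}{r(t)}\ \le\ U(t)-U(t')\ \le\ \kappa\,\frac{r(t)-r(t')}{r(t')}.\tag{2}$$

*If $\mathcal B$ is finite, they are also equivalent to the following.*

3. *There is $\kappa=\kappa(Q)\ge0$ with this property. For every $s$ and $Q^+$, let $\rho_1<\dots<\rho_\ell$ be the distinct values of $r$. Then there are $h\in\mathbb R$ and tags $\xi_i\in[\rho_i,\rho_{i+1}]$ such that, for all $t$,*
$$U(t)=h+\kappa\sum_{i:\ \rho_i<r(t)}\frac{\rho_{i+1}-\rho_i}{\xi_i}.\tag{3}$$

Sufficiency takes one line and holds for any finite $\mathcal C$. Substituting (2) into (1) gives

$$\mathcal L(t,t')\ge\kappa\sum_s\mu_s\big(r_s(t)-r_s(t')\big)=0.\tag{4}$$

Necessity is proved in Appendix B.

The shift and the tags may depend arbitrarily on $(s,Q,Q^+)$, but the scale depends only on $Q$. We call $\kappa(Q)$ the *strength* of the rule. Indeed, by (2), as the ratios tend to $1$,

$$\mathcal L(t,t')+\mathcal L(t',t)=(1+o(1))\,\kappa\sum_s\mu_s\big(r_s(t)-r_s(t')\big)^2.$$

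Strength zero means that the payment ignores the report.

Taking each tag to be the logarithmic mean of its endpoints recovers the rule of [19]. Taking right endpoints gives the **ladder rule**

$$\mathrm{LAD}[t,Q,Q^+]:=\sum_{i:\ \rho_i<r(t)}\Big(1-\frac{\rho_i}{\rho_{i+1}}\Big).\tag{5}$$

For example, suppose Alice revises $(\frac12,\frac14,\frac14)$ to $(\frac14,\frac14,\frac12)$. The ratios are $(\frac12,1,2)$, and the ladder pays $(0,\frac12,1)$. However large the surprise, each rung pays less than $1$.

**Corollary 1.** *Let $|\mathcal C|\geq3$ and let $U$ be target-proper.*

1. *If $\kappa(Q)>0$, then $U(t)>U(t')$ exactly when $r(t)>r(t')$.*
2. *If $U(\cdot,s,Q,Q^+)=U(\cdot,s,Q,Q)$ for some $s$ and some $Q^+\ne Q$, then $\kappa(Q)=0$.*
3. *If $U$ stays target-proper when its two forecast arguments are exchanged, then it ignores the report.*

*Proof.* Part 1 is read off (2). For part 2, the payment at $Q^+=Q$ is constant in $t$ by (2), whereas $Q^+\ne Q$ makes $r$ nonconstant. For part 3, $U$ is nondecreasing in both $r(t)$ and $1/r(t)$. ∎

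So with three or more numerical answers, eliciting only the mean of the improved forecast is useless. Two forecasts are also useless if the designer does not know which is the better informed.

**Remark 1.** Three source signals are needed. A splitting with two signals has $r_1=1+\mu_2v$ and $r_2=1-\mu_1v$ for some function $v$. Under the rule $\operatorname{sgn}(r(t)-1)\,\|Q^+-Q\|_1$, signal $t$ and report $t'$ earn $\mu_1\mu_2\|Qv\|_1\,v(t)\operatorname{sgn}v(t')$ in expectation. This is maximal at $t'=t$, yet the rule violates (2) when $|\mathcal B|\ge3$.

### 3.2 When the Logarithm Is Forced

Call a rule *logarithmic* if $U=\kappa(Q)\log r(t)+h(s,Q,Q^+)$ with $\kappa\ge0$. The *spread* of a rule at $Q$ is the supremum of $U(t)-U(t')$ over $s,Q^+,t,t'$.

**Theorem 2.** *Let $|\mathcal C|\ge3$.*

1. *Every target-proper rule is logarithmic if and only if $\mathcal B$ is connected.*
2. *If $|\mathcal B|=n$, every target-proper rule has spread at least $(n-1)\kappa(Q)$ at $Q$. The ladder rule attains this bound.*
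3. *If $\mathcal B$ is infinite, every bounded target-proper rule ignores the report.*

Intuitively, the freedom in a Riemann sum lies in the gaps between consecutive ratios, and on a connected space there are no gaps. In the other direction, every wide gap costs nearly $\kappa$.

Next suppose Alice is asked for only one of $Q$ and $Q^+$, chosen at random. The target's expected payment is then *separable*:

$$U=F(t,s,Q^+)-G(t,s,Q).$$

The expected payment in the single-round mechanism of [19] has this form. So does the improvement $\mathrm{PS}[t,Q^+]-\mathrm{PS}[t,Q]$ in any scoring rule $\mathrm{PS}$.

**Theorem 3.** *Let $|\mathcal C|\ge3$ and let $U$ be separable.*

1. *If $|\mathcal B|\ge3$, then $U$ is target-proper if and only if it is logarithmic with constant $\kappa$.*
2. *If $\mathcal B=\{1,2\}$, put $x(Q)=\log(Q(1)/Q(2))$. Then $U$ is target-proper if and only if*
$$U(1)-U(2)=\phi(x(Q^+))-\phi(x(Q))$$
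*for a nondecreasing differentiable $\phi$ such that $e^{x}\phi'(x)$ is nondecreasing and $e^{-x}\phi'(x)$ is nonincreasing.*

The quadratic score $\mathrm{QSR}[t,Q]=2Q(t)-\|Q\|_2^2$ has $\phi(x)=2\tanh(x/2)$. Since $|(\log\phi')'|\le1$, it passes the binary test. The spherical score $Q(t)/\|Q\|_2$ has $e^{-x}\phi'(x)=(1+y)(1+y^2)^{-3/2}$, where $y=e^x$. This increases near $y=0$, so it fails.

Both theorems are proved in Appendix C.

### 3.3 A Bounded Target Mechanism

With both forecasts in hand, the ladder can replace the logarithm in Target Differential Peer Prediction. We keep the protocol of [19]. Following [12, 19], we choose the remaining terms so that equilibrium welfare is a mutual information. Here it is the one based on

$$H(Q^+,Q):=1-\sum_x\sqrt{Q^+(x)Q(x)}.$$

---

**Mechanism 1** Ladder Differential Peer Prediction

**Require:** Finite signal spaces. Predictions may have zero entries, in which case $\mathrm{LAD}:=0$.

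1. Collect a signal report from each of Bob and Chloe.
2. A fair coin makes one of them the target, with report $t$ and $n$ possible signals. The other is the source, with report $s$.
3. Alice learns the coin and predicts $t$ with $Q$. She then learns $s$ and predicts $t$ with $Q^+$.
4. Pay Alice $\mathrm{QSR}[t,Q]+\mathrm{QSR}[t,Q^+]$.
5. Pay the source $-\|Q\|_2^2$.
6. Pay the target
$$\frac{\mathrm{LAD}[t,Q,Q^+]-\sum_xQ^+(x)\,\mathrm{LAD}[x,Q,Q^+]}{n-1}+H(Q^+,Q)-\|Q^+\|_2^2.$$

---

**Theorem 4.** *All payments of Mechanism 1 lie in $[-2,2]$. It is strongly truthful under every second order stochastic relevant prior with full support.*

The proof is in Appendix D. Alice reports more here than in the single-item mechanism of [19]. By Theorem 3, a bounded target rule of positive strength cannot be separable once the target and the source have three signals each.

## 4 Prediction Markets and the Bayesian Truth Serum

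### 4.1 Paying the Resolver of a Market

Let $\mathcal B=[0,1]$. Information about Bob's signal arrives in $m$ steps and moves the market forecast along a path $Q_0,\dots,Q_m$. Bob resolves the market by reporting $t$ without seeing the path.

Formally, a *market* is a finitely supported martingale of forecasts with deterministic $Q_0$. Each step is a splitting with any finite number of branches. Given $B=t$, the history $(Q_0,\dots,Q_k)$ has probability

$$\Pr[Q_0,\dots,Q_k]\;Q_k(t)/Q_0(t).$$

A payment $U(t,Q_0,\dots,Q_m)$ is *target-proper* if, in every market and for every $t$, reporting $t$ maximizes its expectation given $B=t$.

**Theorem 5.** *A payment is target-proper if and only if there are functions $\kappa_k\ge0$ and $h$ such that*

$$U(t,Q_0,\dots,Q_m)=h(Q_0,\dots,Q_m)+\sum_{k=1}^m\kappa_k(Q_0,\dots,Q_{k-1})\log\frac{Q_k(t)}{Q_{k-1}(t)}.\tag{6}$$

The $k$th summand is the profit of the $k$th trader in Hanson's logarithmic market [9] with liquidity $\kappa_k$. The liquidity may depend on earlier trades, but not on the current trade or later ones. Additivity over steps is part of the conclusion.

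Theorem 1 cannot be applied step by step, because Bob cares only about his total payment. The proof, in Appendix E, uses the following robust version instead.

**Lemma 1 (Rigidity under quadratic slack).** *Fix a forecast $Q$ on $[0,1]$ and $\gamma\ge0$. Let $V(t,r)$ be a real function, defined whenever $Qr$ is a forecast. Suppose that every splitting of $Q$ with finitely many branches satisfies*

$$\sum_i\mu_ir_i(t)\big[V(t,r_i)-V(t',r_i)\big]\ge-\gamma|t-t'|^2\qquad\text{for all }t,t'.$$

*Then $V(t,r)=\kappa\log r(t)+h(r)$ for some constant $\kappa\ge0$ and some function $h$.*

### 4.2 Finite Panels

In BTS, signals are independent and identically distributed given a hidden state. Schoenebeck and Yu observed that the infinite population acts as a source, and that its empirical distribution is $Q^+$. In this limit, any rule from Theorem 1 can serve as the information score without disturbing the incentive to report one's signal.

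Could a finite panel stand in for $Q^+$? It cannot, even if the designer knows the marginal distribution of answers exactly.

**Corollary 2.** *Let $3\le|\mathcal B|<\infty$, and fix a forecast $Q$ and a panel size $k$. Pay Bob $f(t,x_1,\dots,x_k)$, where the $x_j$ are the signals of $k$ peers. Suppose honesty is optimal under every conditionally i.i.d. prior with marginal $Q$. Then Bob is indifferent among all reports under every such prior.*

*Proof.* For a distribution $q$, let $U(t,q)$ be the expectation of $f$ when the $x_j$ are drawn independently from $q$. This is a polynomial in $q$. Treat a three-valued state as the source. Then $U$ is target-proper at $Q$, so (2) holds for all positive $q$.

Choose $q$ with $(r(1),r(2))=(2\epsilon,\epsilon)$, and spread the remaining mass over the other answers in proportion to $Q$. Then $U(1,q)-U(2,q)\ge\kappa/2$. Exchanging the two ratios gives $U(1,q)-U(2,q)\le-\kappa/2$. Both choices have the same limit as $\epsilon\to0$, so continuity gives $\kappa=0$. By (2) and continuity, $U(t,q)$ is independent of $t$ for every $q$. ∎

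With two answers, one peer is enough. The Peer Truth Serum [6] pays $\mathbf 1[t=x_1]/Q(t)$, which has expectation $r(t)$. This is (3) with the tag $\xi_1=1$, which always lies between the two ratios.

## 5 Conclusion

Truthful payments for a forecaster correspond to arbitrary convex functions [8, 18]. Truthful payments for the subject of a forecast all discretize a single integral. On finite spaces the discretization leaves enough room for bounded payments. That room vanishes for connected signal spaces and, with three or more answers, for rules that use one forecast at a time.

We leave two questions open. One is to describe the truthful payments for multi-step markets on finite signal spaces. The other is whether, with three or more answers, one bounded payment can give strict incentives to the source and the target at once.

## A Proof of Proposition 1

Under any prior with full support, Bob's loss is an average, over Alice's signal, of losses of the form (1). This proves one direction.

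Conversely, suppose a splitting of $Q$ has $\mathcal L(t,t')<0$. We may assume that every $\mu_s$ is positive: give each unused label the ratio $r_s\equiv1$ and a small weight, and rescale the other weights. Fix $a_0\in\mathcal A$ and let

$$P(a,b,c)=\pi(a)Q(b)K(c\mid a,b),\qquad K(c\mid a_0,b)=\mu_cr_c(b),$$

where $\pi$ has full support. For $a\ne a_0$, draw the distributions $K(\cdot\mid a,b)$ independently and uniformly from the simplex.

We check that $P$ is almost surely second order stochastic relevant. For each ordering $(X,Y,Z)$ and each $y\neq y'$, it suffices to find $x$ and $z\ne z'$ with

$$P(x,y,z)P(x,y',z')\ne P(x,y,z')P(x,y',z).$$

The factors $\pi$ and $Q$ cancel, leaving four distinct entries of $K$. We can choose $x,z,z'$ so that at least one entry has $a\ne a_0$. At most two of the entries come from the same simplex, and $|\mathcal C|\ge3$, so the random entries have a joint density. Hence the two products differ almost surely.

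Fix a positive $K$ for which all these inequalities hold. It works for every $\pi$. As $\pi(a_0)\to1$, Bob's loss under $P$ tends to $\mathcal L(t,t')<0$. ∎

## B Proof of Theorem 1

Equation (4) shows that statement 2 implies statement 1. Assume statement 1.

Let $W$ be the vector space of Lipschitz functions $v$ with $\int Qv=0$. Fix $t\ne t'$. For $v\in W$ with $1+v>0$, put

$$D_s(v)=U(t,s,Q,Q(1+v))-U(t',s,Q,Q(1+v)).$$

The conditions $\mathcal L(t,t')\ge0$ and $\mathcal L(t',t)\ge0$ say that

$$\sum_sw_s(1+v_s(t))D_s(v_s)\ \ge\ 0\ \ge\ \sum_sw_s(1+v_s(t'))D_s(v_s)\tag{7}$$

whenever $w_s\ge0$ and $\sum_sw_sv_s=0$.

**Directional derivatives exist.** Take $v\in W$, labels $s\neq s'$, and $\epsilon,\eta>0$ with $1+\epsilon v>0$ and $1-\eta v>0$. Put

$$x_s(\epsilon)=D_s(\epsilon v)/\epsilon,\qquad y_{s'}(\eta)=-D_{s'}(-\eta v)/\eta.$$

Apply (7) to $\epsilon v$ and $-\eta v$ with weights $1/\epsilon$ and $1/\eta$. This gives

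$$\begin{aligned}(1+\epsilon v(t))\,x_s(\epsilon)&\ge(1-\eta v(t))\,y_{s'}(\eta),\\(1+\epsilon v(t'))\,x_s(\epsilon)&\le(1-\eta v(t'))\,y_{s'}(\eta).\end{aligned}\tag{8}$$

Fixing $\eta$ shows that $x_s$ is bounded near $0$, and fixing $\epsilon$ does the same for $y_{s'}$. Letting both tend to $0$ gives

$$\liminf x_s\ge\limsup y_{s'},\qquad\limsup x_s\le\liminf y_{s'}.$$

So both converge to the same finite limit. Any two labels can be paired with a common third label, so this limit does not depend on the labels. Call it $\lambda(v)$.

By definition, $\lambda$ is positively homogeneous. The limit of $y_{s'}$ is also $-\lambda(-v)$, so $\lambda$ is odd. If $1+v>0$, then taking $\epsilon=1$ and $\eta\to0$ in (8) gives

$$\frac{\lambda(v)}{1+v(t)}\le D_s(v)\le\frac{\lambda(v)}{1+v(t')}.\tag{9}$$

**The derivative sees only $t$ and $t'$.** Apply (7) with equal weights to $\epsilon u$, $\epsilon v$ and $-\epsilon(u+v)$ on three labels. Divide by $\epsilon$ and let $\epsilon\to0$. This gives $\lambda(u)+\lambda(v)=\lambda(u+v)$, so $\lambda$ is linear.

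By (9), we have $\lambda(v)(v(t)-v(t'))\ge0$ whenever $1+v>0$, and hence for all $v\in W$ by scaling. Choose $u\in W$ with $u(t)-u(t')=1$. If $w\in W$ has $w(t)=w(t')$, then $\lambda(u+Mw)\ge0$ for every real $M$, so $\lambda(w)=0$. Therefore

$$\lambda(v)=\kappa_{tt'}\,(v(t)-v(t')),\qquad\kappa_{tt'}:=\lambda(u)\ge0.$$

**The constant is common to all pairs.** Exchanging $t$ and $t'$ negates $D_s$, so $\kappa_{tt'}=\kappa_{t't}$. For distinct $t,t',t''$, the three payment differences around the triangle sum to zero. So do their derivatives:

$$\kappa_{tt'}(v(t)-v(t'))+\kappa_{t't''}(v(t')-v(t''))+\kappa_{t''t}(v(t'')-v(t))=0.$$

Take $v$ to be the distance to $\{t',t''\}$ minus its $Q$-mean. Then $\kappa_{tt'}=\kappa_{tt''}$. Hence all the constants agree, and (9) is (2).

**Riemann sums.** Let $\mathcal B$ be finite. Under (2), answers with equal ratios receive equal payments. The increment from ratio $\rho_i$ to $\rho_{i+1}$ lies between $\kappa(\rho_{i+1}-\rho_i)/\rho_{i+1}$ and $\kappa(\rho_{i+1}-\rho_i)/\rho_i$. So it equals $\kappa(\rho_{i+1}-\rho_i)/\xi_i$ for some tag, which gives (3).

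Conversely, assume (3) and $r(t)\ge r(t')$. Every tag appearing in $U(t)-U(t')$ lies in $[r(t'),r(t)]$, and the interval lengths sum to $r(t)-r(t')$. This gives (2), which is unchanged when $t$ and $t'$ are exchanged. ∎

## C Proofs in Sect. 3.2

### C.1 Proof of Theorem 2

**Part 1.** Fix $s,Q,Q^+$. By (2), $U(t)=\psi(r(t))$ for a function $\psi$ on $r(\mathcal B)$ satisfying

$$\frac\kappa y\le\frac{\psi(y)-\psi(x)}{y-x}\le\frac\kappa x\qquad(x<y).$$

If $\mathcal B$ is connected, then $r(\mathcal B)$ is a point or an interval. On an interval we get $\psi'(x)=\kappa/x$. In either case $U(t)-\kappa\log r(t)$ is independent of $t$.

For any $\mathcal B$, let $\lceil x\rceil_r$ be the least value of $r$ that is at least $x$, and put

$$U(t)=\int_{\min r}^{r(t)}\frac{dx}{\lceil x\rceil_r}.$$

For $r(t')\le x\le r(t)$ we have $\lceil x\rceil_r\in[r(t'),r(t)]$. So (2) holds with $\kappa=1$.

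If $\mathcal B$ is disconnected, it splits into two compact sets at positive distance. There are then Lipschitz ratios taking just two values $\rho_1<\rho_2$, with any prescribed quotient. The two payments differ by $1-\rho_1/\rho_2$, which is not a fixed multiple of $\log(\rho_2/\rho_1)$.

**Parts 2 and 3.** Given distinct $t_1,\dots,t_N$ and $M>1$, choose $Q^+$ with $r(t_{i+1})=Mr(t_i)$ for all $i$. Summing (2) gives

$$U(t_N)-U(t_1)\ge\kappa(Q)(N-1)(1-1/M).$$

Let $M\to\infty$. Taking $N=n$ gives the lower bound, and the ladder attains it because it has strength $1$ and values in $[0,n-1]$. If $\mathcal B$ is infinite, then $N$ is arbitrary, so boundedness forces $\kappa\equiv0$. ∎

### C.2 Proof of Theorem 3

Let $U$ be separable and target-proper. Fix $s$ and $t\ne t'$, and put

$$\Phi(Q)=F(t,s,Q)-F(t',s,Q),\qquad x(Q)=\log\frac{Q(t)}{Q(t')}.$$

At $Q^+=Q$ we have $U(t)=U(t')$, so $G(t,s,Q)-G(t',s,Q)=\Phi(Q)$. With $\delta=x(Q^+)-x(Q)$, inequality (2) becomes

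$$\kappa(Q)(1-e^{-\delta})\le\Phi(Q^+)-\Phi(Q)\le\kappa(Q)(e^\delta-1).\tag{10}$$

The case $\delta=0$ shows that $\Phi=\phi\circ x$ for some $\phi:\mathbb R\to\mathbb R$. Letting $\delta\to0$ shows that $\phi$ is differentiable, with $\phi'(x(Q))=\kappa(Q)$. In particular, $\phi'$ does not depend on $s$.

**Three or more signals.** For distinct $t,t',t''$, the strength is a function of $Q(t)/Q(t')$ alone, and also of $Q(t)/Q(t'')$ alone. These quotients vary independently, so $\kappa$ is constant. Then $U(t)-U(t')=\kappa\delta=\kappa\log(r(t)/r(t'))$, as claimed. Conversely, logarithmic rules satisfy (2).

**Two signals.** By Theorem 1, it remains to find the nondecreasing differentiable $\phi$ with

$$\phi'(x)(1-e^{-\delta})\le\phi(x+\delta)-\phi(x)\le\phi'(x)(e^\delta-1)\qquad\text{for all }x,\delta.$$

The right inequality says that $y\mapsto\phi(\log y)$ lies below all its tangents. This is concavity, which means that $e^{-x}\phi'(x)$ is nonincreasing. The left inequality says that $y\mapsto\phi(-\log y)$ lies above all its tangents. This is convexity, which means that $e^x\phi'(x)$ is nondecreasing. ∎

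## D Proof of Theorem 4

The payment bounds follow from $\mathrm{QSR}\in[-1,1]$ and $\mathrm{LAD}\in[0,n-1]$, together with the fact that $H$ and the squared norms lie in $[0,1]$.

**Truthfulness.** Alice's incentives are strict because the quadratic score is strictly proper. The source's report does not affect the source's payment. The target's report enters his payment only through the ladder, which satisfies (2) with $\kappa=1$.

If $r(t)<r(t')$, every tag between these two ratios exceeds $r(t)$, so the left inequality of (2) is strict. Suppose Bob is the target and $t\ne t'$. By relevance, some $a$ has $P_{C|A,B}(\cdot\mid a,t)\ne P_{C|A,B}(\cdot\mid a,t')$. The corresponding splitting has $r_s(t)<r_s(t')$ for some $s$, so (4) is strict for that $a$. The same holds for Chloe, and each of them is the target with probability $1/2$.

**Strong truthfulness.** Consider an equilibrium in which Bob and Chloe use the random maps $\theta_B$ and $\theta_C$. Alice's predictions are almost surely the true conditional laws of the target's report. Her two scores therefore have expectations $\mathbb E\|Q\|_2^2$ and $\mathbb E\|Q^+\|_2^2$, and the centered ladder term has expectation zero. The welfare is thus $\mathbb E\,H(Q^+,Q)$.

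Let $J_a=P_{B,C|A=a}$ and $N_a=P_{B|A=a}\otimes P_{C|A=a}$, and let $K=\theta_B\otimes\theta_C$ be the reporting kernel. Whoever is the target, the welfare equals

$$1-\sum_aP_A(a)\sum_z\sqrt{(J_aK)(z)\,(N_aK)(z)},$$

where $z$ ranges over pairs of reports. By the Cauchy–Schwarz inequality,

$$\sqrt{(J_aK)(z)\,(N_aK)(z)}\ge\sum_yK(z\mid y)\sqrt{J_a(y)N_a(y)}.$$

Summing over $z$ shows that the welfare is at most its truthful value. Equality requires $J_a/N_a$ to be constant on $\{y:K(z\mid y)>0\}$ for all $a$ and $z$.

Suppose equality holds and two signals $b\ne b'$ share a possible report. Then $J_a/N_a$ agrees at $(b,c)$ and $(b',c)$ for all $a,c$. This says that $P_{C|A,B}(\cdot\mid a,b)=P_{C|A,B}(\cdot\mid a,b')$ for all $a$, contradicting relevance. So distinct signals have disjoint sets of reports, and on a finite set this makes $\theta_B$ a permutation. The same argument applies to $\theta_C$. ∎

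## E Proofs in Sect. 4.1

### E.1 Proof of Lemma 1

Extend $V$ to all positive Lipschitz functions by $V(t,r):=V(t,r/\!\int Qr)$. Write $\|\cdot\|$ for the supremum norm.

**A linear lower bound.** Fix $t\ne t'$ and put $\sigma=\gamma|t-t'|^2$. Let

$$g(r)=r(t)\big[V(t,r)-V(t',r)+\sigma\big].$$

By hypothesis, $\sum_i\mu_ig(r_i)\ge0$ for every finite splitting. On the space $W$ of Appendix B, define

$$p(v)=\inf\Big\{\sum_iw_ig(r_i):\ w_i\ge0,\ Qr_i\text{ are forecasts},\ \sum_iw_i(r_i-1)=v\Big\},$$

where the sums are finite.

Every $v$ has such a representation, since $1+\epsilon v>0$ for small $\epsilon$. The hypothesis gives $p(0)=0$. Adding a fixed representation of $-v$ to any representation of $v$ then shows that $p(v)>-\infty$. So $p$ is real valued and sublinear.

By the Hahn–Banach theorem, there is a linear $\lambda\le p$ on $W$. Extend it to all Lipschitz functions by $\lambda(1)=0$. For normalized $r$ we have $\lambda(r)\le p(r-1)\le g(r)$. By scale invariance,

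$$V(t,r)-V(t',r)\ge\frac{\lambda(r)}{r(t)}-\sigma\tag{11}$$

for all positive Lipschitz $r$. Let $\lambda'$ be the corresponding functional for the pair $(t',t)$. Adding the two bounds gives

$$\frac{\lambda(r)}{r(t)}+\frac{\lambda'(r)}{r(t')}\le2\sigma.\tag{12}$$

**The functional is nearly local.** Let $v\ge0$ be Lipschitz and vanish at $t$ and $t'$. Apply (12) to $r+Mv$ and let $M\to\infty$. This gives $\lambda(v)/r(t)+\lambda'(v)/r(t')\le0$. The positive numbers $r(t)$ and $r(t')$ are arbitrary, so $\lambda(v)\le0$ and $\lambda'(v)\le0$.

If also $\|v\|<1$, then (12) at $1-v$ gives $-\lambda(v)\le2\sigma$. By scaling, $-2\sigma\|v\|\le\lambda(v)\le0$ for all such $v$. Splitting into positive and negative parts, we get $|\lambda(v)|\le2\sigma\|v\|$ for every Lipschitz $v$ that vanishes at $t$ and $t'$.

Fix a Lipschitz $e:[0,1]\to[0,1]$ with $e(t)=1$ and $e(t')=0$, and put $k(t,t')=\lambda(e)$. Any positive Lipschitz $r$ can be written as

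$$r=r(t')+(r(t)-r(t'))e+v,$$

where $v$ vanishes at $t$ and $t'$, and $\|v\|\le\|r\|$. Now (11) gives

$$V(t,r)-V(t',r)\ge k(t,t')\Big(1-\frac{r(t')}{r(t)}\Big)-3\gamma|t-t'|^2\,\frac{\|r\|}{r(t)}.\tag{13}$$

**The coefficients are bounded.** Let $z\ne t$ and $t'\ne t$. Choose $r$ with values in $[1,2]$ and $r(z)=r(t')$. Sum (13) over the pairs $(z,t)$, $(t,t')$ and $(t',z)$, omitting the last if $z=t'$. We obtain

$$k(z,t)\Big(1-\frac{r(t)}{r(z)}\Big)+k(t,t')\Big(1-\frac{r(z)}{r(t)}\Big)\le18\gamma.$$

The choices $(r(t),r(z))=(2,1)$ and $(1,2)$ yield $|k(t,t')|\le2|k(z,t)|+36\gamma$. Every pair can be reached from $(0,1)$ in at most two moves of the form $(z,t)\to(t,t')$. So $k$ is bounded. By (13), each $V(\cdot,r)$ is then Lipschitz.

**An integral formula.** For each $N$, define step functions that take, on $[\frac iN,\frac{i+1}N)$, the values

$$k_N^-=k\big(\tfrac{i+1}N,\tfrac iN\big),\qquad k_N^+=k\big(\tfrac iN,\tfrac{i+1}N\big).$$

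Fix $r$. Since $\log r$ is Lipschitz,

$$1-\frac{r(t')}{r(t)}=\log r(t)-\log r(t')+O(|t-t'|^2).$$

Sum (13) along the grid, once in each direction. For $0\le a<b\le1$ this gives

$$\int_a^bk_N^-\,(\log r)'-O(1/N)\ \le\ V(b,r)-V(a,r)\ \le\ \int_a^bk_N^+\,(\log r)'+O(1/N),$$

with constants that may depend on $r$.

The step functions are uniformly bounded and do not depend on $r$. Along a subsequence they converge weakly in $L^2$ to bounded functions $k^-$ and $k^+$. In the limit, $\int_a^b(k^+-k^-)(\log r)'\ge0$ for every $r$. Replacing $r$ by $1/r$ shows that this integral is zero. Hence

$$V(b,r)-V(a,r)=\int_a^bk^-\,(\log r)'.\tag{14}$$

**The weight is a nonnegative constant.** Let $u\ge0$ be Lipschitz with $u(0)=u(1)=0$, and take $r=e^{-Mu}$ with $M>0$. Then $\|r\|=r(0)=r(1)=1$, so (13) gives $|V(1,r)-V(0,r)|\le3\gamma$. By (14), $M\,|\int_0^1k^-u'|\le3\gamma$ for every $M$, and so $\int_0^1k^-u'=0$.

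Taking positive and negative parts extends this to every Lipschitz $u$ vanishing at both endpoints. Put $\kappa=\int_0^1k^-$ and $u(t)=\int_0^t(k^--\kappa)$. Then $\int_0^1(k^--\kappa)^2=0$. So (14) reads $V(t,r)=\kappa\log r(t)+h(r)$.

Finally, take $r$ with $r(1)=\|r\|=1$ and $r(0)=\epsilon$. By (13),

$$\kappa\log(1/\epsilon)\ge-|k(1,0)|-3\gamma.$$

Letting $\epsilon\to0$ shows that $\kappa\ge0$. ∎

### E.2 Proof of Theorem 5

**Sufficiency.** Consider a market and a payment of the form (6). Suppose that, after a given history, step $k$ uses the splitting $(\nu_j,\rho_j)$. Given that history and $B=t$, the $k$th summand contributes the loss

$$\kappa_k\sum_j\nu_j\rho_j(t)\log\frac{\rho_j(t)}{\rho_j(t')}.$$

By $1-1/x\le\log x\le x-1$ and $\sum_j\nu_j\rho_j\equiv1$, this lies between $0$ and

$$\kappa_k\sum_j\nu_j\frac{(\rho_j(t)-\rho_j(t'))^2}{\rho_j(t')}.$$

So the payment is target-proper. Moreover, a market has finitely many histories and its ratios are positive and Lipschitz. Hence the total loss in any fixed market is $O(|t-t'|^2)$.

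**Necessity.** We use induction on $m$. For $m=0$, target-properness says that $U$ is independent of $t$. For $m\ge1$, put

$$U^0(t,Q_0,\dots,Q_{m-1})=U(t,Q_0,\dots,Q_{m-1},Q_{m-1}).$$

Markets that stay still at the last step show that $U^0$ is target-proper. So it has the form (6) with $m-1$ steps.

Fix any history $\mathcal H=(Q_0,\dots,Q_{m-1})$. It has some probability $\pi>0$ in the following $(m-1)$-step market. After the prefix $(Q_0,\dots,Q_{k-1})$, move to $Q_k$ with a small probability $\epsilon$, and otherwise to the forecast $(Q_{k-1}-\epsilon Q_k)/(1-\epsilon)$. After any other history, stay still. Let $\Lambda(t,t')$ be the loss under $U^0$ in this market. By the sufficiency argument, $\Lambda(t,t')=O(|t-t'|^2)$.

Add one more step. After $\mathcal H$, use an arbitrary finite splitting $(\mu_i,r_i)$ of $Q_{m-1}$. After any other history, stay still. Put

$$V(t,r)=U(t,\mathcal H,Q_{m-1}r)-U^0(t,\mathcal H).$$

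Target-properness in the extended market says that

$$\Lambda(t,t')+\pi\,\frac{Q_{m-1}(t)}{Q_0(t)}\sum_i\mu_ir_i(t)\big[V(t,r_i)-V(t',r_i)\big]\ge0.$$

The factor before the sum is bounded away from zero, and neither it nor $\Lambda$ depends on the last splitting. So Lemma 1 applies. It gives $V(t,r)=\kappa_m(\mathcal H)\log r(t)+h_{\mathcal H}(r)$ with $\kappa_m(\mathcal H)\ge0$. Adding $U^0$ yields (6). ∎
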